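# Robust Loss and IBP Loss: How Wide a Shallow Network Must Be to Descend on Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Li (2021) train certifiable networks by reducing an adversarial loss and an interval bound propagation (IBP) loss together. Their guarantees concern stationary points. We ask how much width a global guarantee would need. We study one-hidden-layer ReLU classifiers with an exact adversary, on distributions with $n$ support points in $\mathbb R^d$ that some such network certifies by IBP.

For fixed $d\ge4$ and any fixed positive weighting of the two losses, we construct a spurious valley at width $\Omega(n^{d-3})$ whose barrier is inverse-polynomial in $n$. The distribution is uniform except for one low-probability point. Width $3n$ would rule out such valleys if the regular loss replaced the adversarial loss.

We also prove a converse that needs no bound on the weights. At width $O_d(\min\{n^d/\eta,\ n/\eta^{d+1}\})$, every network has a path on which the IBP loss decreases to zero and the robust loss rises by at most an $\eta$ fraction of the initial gap between them. The worst-case width is therefore $\min\{n,1/\eta\}^d$, up to a constant depending on $d$ and a polynomial in $n/\eta$ of degree independent of $d$.

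## 1 Introduction

Robust training seeks parameters that solve
$$\min_\theta\ \mathbb E_{(x,y)}\Big[\max_{\|x'-x\|_\infty\le\epsilon}\psi\big(yf_\theta(x')\big)\Big],\tag{1}$$
where $\psi$ is a classification loss (Madry et al. 2018). The objective is called the *robust loss*. Attacks estimate it from below. IBP bounds it from above by an *abstract loss* (Mirman et al. 2018; Gowal et al. 2018).

**Joint training.** Gowal et al. add the regular loss to the abstract loss. Fan and Li (2021) use an adversarial loss in its place. Their method, AdvIBP, starts from an adversarially trained network and looks for directions that reduce one loss without raising the other. Their baseline is a fixed weighted sum, an objective studied further by De Palma et al. (2024). Their analysis bounds gradient norms, under a smoothness assumption motivated by overparameterization. It leaves open whether a wide network can descend all the way to a certified one.

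**Loss landscapes.** For an ordinary convex loss on $n$ points, one hidden layer of width $n$ has no spurious valleys (Venturi et al. 2019; see also Nguyen 2021). Examples of valleys or disconnected minima at large widths therefore need correspondingly large supports (Venturi et al. 2019; Kuditipudi et al. 2019). For general distributions, barriers decay with width under norm penalties or constraints (Freeman and Bruna 2017; Baturin 2026).

These results do not settle the joint objective, which involves infinitely many inputs and has no norm penalty. Barriers between adversarially trained networks have been observed experimentally (Zhao et al. 2020). Convergence results for wide adversarial training concern random initialization (Zhang et al. 2020), and so do not cover arbitrary warm starts.

**This work: the width needed by the two objectives.** We determine the exponent of this width up to an additive constant. Table 1 compares it with the linear widths that suffice for the other objectives.

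*Table 1: Worst-case width for descent from every starting point. The tolerance $\eta$ is defined in Section 3.*

| Objective | Sufficient width | Necessary width |
|---|---|---|
| Regular | $n$ (Venturi et al. 2019) | |
| Regular + abstract | $3n$ (Proposition 1) | |
| **Robust + abstract** | $O_d(\min\{n^d/\eta,\ n/\eta^{d+1}\})$ | $\Omega_d(\min\{n,1/\eta\}^{d-3})$ |

**Main contributions.** For one hidden layer, an exact adversary and IBP-certifiable data, we give:

- A network of width $\Omega_d(n^{d-3})$, robust at every data point, that cannot reach a certified network without increasing the joint loss. With $n=O(d^3)$ points, the width can be exponential in $d$.
- A proof that any positive weight on the abstract loss makes the relative barrier vanish as the width grows, uniformly over data and parameters.

## 2 Background

The data are points $x_i\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$ and probabilities $p_i>0$, for $i=1,\dots,n$. Let $B_i$ be the closed $\ell_\infty$ ball of radius $\epsilon$ around $x_i$. A network of width $m$ is
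$$f_\theta=c+\sum_{j=1}^m\phi_j,\qquad \phi_j=a_j\sigma(h_j),\qquad h_j(x)=w_j\cdot x+b_j,$$
where $\sigma(t)=\max(t,0)$. All parameters are trainable and unconstrained.

**Interval bound propagation (IBP).** With one hidden layer, IBP minimizes each neuron separately. The robust margin and the IBP margin are
$$r_i=\min_{B_i}y_if_\theta,\qquad q_i=y_ic+\sum_j\min_{B_i}y_i\phi_j\ \le\ r_i.\tag{2}$$
Point $i$ is *robust* if $r_i>0$ and *certified* if $q_i>0$.

**Losses.** We use the cross-entropy $\psi(t)=\log(1+e^{-t})$. The regular loss is $\sum_ip_i\psi(y_if_\theta(x_i))$. For a weight $\kappa\in(0,1)$, the robust, abstract and joint losses are
$$\mathcal L=\sum_ip_i\psi(r_i),\qquad \overline{\mathcal L}=\sum_ip_i\psi(q_i),\qquad J=(1-\kappa)\mathcal L+\kappa\overline{\mathcal L}.$$
Thus $\mathcal L$ is the adversarial loss of an exact attack. A *path* is a continuous curve of parameters at fixed width.

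## 3 Methodology

**Overview.** The IBP margins are $n$ sums over neurons. Carathéodory's theorem can therefore switch off all but $n$ neurons while preserving them. The freed neurons can then build a certified classifier. The difficulty is that switching off a neuron may expose an adversarial example.

### 3.1 Joint Training as a Problem of Freeing Neurons

For the lower bound, we place about $N^{d-3}$ potential adversarial examples in one box and cover each with its own neuron. The hyperplanes of these neurons have only $N+1$ possible intercepts on each axis. As a result, $O(d^2N)$ further data points can hold all of them in place.

For the upper bound, we measure the damage from changing a group of neurons relative to the gap $r_i-q_i$. On any box, disjoint groups of concave neurons have total damage $O(d)$, however large their weights are. We handle convex neurons either by a move that can only help them or by Tverberg's theorem.

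Building a second network in freed neurons is a standard device (Venturi et al. 2019; Kuditipudi et al. 2019). Sorting neurons by activation pattern follows Pilanci and Ergen (2020). Our damage bound is analogous to the total sensitivity of Langberg and Schulman (2010).

### 3.2 Theoretical Analysis

We work in the favorable case where the two objectives agree at the optimum.

**Assumption 1.** Some one-hidden-layer network certifies all $n$ points.

Such a network can be taken to have width $n$ (Appendix B). Scaling it sends all the losses to zero. The standard argument gives the following baseline.

**Proposition 1.** Under Assumption 1, every network of width $m\ge3n$ starts a path on which the regular and abstract losses are both non-increasing and tend to zero.

**Theorem 1 (lower bound).** Let $d\ge4$ and $N\ge1$ be integers, let $\kappa\in(0,1)$, and set
$$m=\binom{N+d-3}{d-3}+(d-2)(N+1)+2,\qquad \beta=\min\Big\{1,\ \frac{1-\kappa}{25\kappa dN}\Big\}.$$
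There are a distribution on $n\le32d^2N$ points satisfying Assumption 1 and a network $\theta_0$ of width $m$ with the following properties.

1. The network $\theta_0$ is robust at every point and certified at all but one, and $J(\theta_0)\ge1/(6n)$.
2. Every path from $\theta_0$ on which $J\le(1+\beta)J(\theta_0)$ satisfies $J\ge0.99\,J(\theta_0)$ throughout.

All points but one have the same probability.

**Theorem 2 (upper bound).** Let Assumption 1 hold, let $\eta\in(0,1]$, and suppose
$$m\ \ge\ \min\Big\{2\lceil6d/\eta\rceil(9n+9d)^d,\ \ 2n\big\lceil(34d/\eta)^{d+1}\big\rceil\Big\}.$$
Every network $\theta$ of width $m$ starts a path on which $\overline{\mathcal L}$ is non-increasing and tends to zero, and on which
$$\mathcal L\ \le\ \mathcal L(\theta)+\eta\big(\overline{\mathcal L}(\theta)-\mathcal L(\theta)\big).\tag{3}$$

To compare the theorems, fix $\beta\in(0,1]$. Call a width *sufficient* if, for every distribution on at most $n$ points in $\mathbb R^d$ satisfying Assumption 1, every network $\theta$ of that width starts a path with $J\le(1+\beta)J(\theta)$ and $J\to0$. Let $m^*$ be the least positive integer from which all widths are sufficient.

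**Corollary 1.** If $d\ge4$ and $\eta:=\beta\kappa/(1-\kappa)\le1$, then
$$\Big(\frac{\min\{n,1/\eta\}}{32d^3}\Big)^{d-3}\ \le\ m^*\ \le\ d^{O(d)}\min\Big\{\frac{n^d}{\eta},\ \frac n{\eta^{d+1}}\Big\}.$$

All proofs are in the Appendix. For fixed $d$ and $\eta=1/n$, the threshold lies between orders $n^{d-3}$ and $n^{d+1}$.

Taking $N=d$ in Theorem 1 gives a valley of width at least $2^{d-3}$ on at most $32d^3$ points. Its relative barrier is at least $1/(25d^2)$ for the equal weights of Fan and Li's baseline. If instead $\kappa\le1/(25d^2+1)$, escaping requires doubling the loss.

Theorem 1 also limits adaptive weighting, because a path that increases neither loss cannot increase $J$. Hence no rule that follows such paths has a global guarantee from all robust warm starts at width polynomial in $n$ and $d$. This is a statement about continuous paths and exact attacks. It does not exclude escape through noise, large steps, weak attacks, or the regularized branch of AdvIBP, which may raise the adversarial loss.

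## 4 Conclusion

For shallow networks on certifiable data, replacing the regular loss by the exact adversarial loss raises the worst-case width needed for descent from linear in $n$ to about $\min\{n,1/\eta\}^d$. At roughly that width, the abstract loss controls the barrier without any norm penalty.

We have not closed the additive gap in the exponent. Theorem 2 shows that paths exist, but not that gradient methods find them. Deep networks, and a lower bound with exactly uniform probabilities, remain open.

## Appendix

### A. Proof of Theorem 1

Rescale the inputs so that $\epsilon=1/2$, making every box a unit cube. Put
$$D=d-2,\qquad K=8d,\qquad V=K^{3N+2},\qquad k=D(N+1),$$
and write $x=(u,v,z)\in\mathbb R^D\times\mathbb R\times\mathbb R$. Let $\mathcal I$ be the set of vectors in $\mathbb Z_{\ge0}^D$ with sum $N$. Its size is $T=\binom{N+d-3}{d-3}$. Define
$$g(u,v)=N+D-\tfrac34-\sum_{l=1}^D\sum_{i=0}^N\underbrace{\sigma(1-v-K^{3i+1}u_l)}_{\text{steps}}+\sum_{I\in\mathcal I}\underbrace{k\,\sigma\Big(d+v-\sum_lK^{3I_l}u_l\Big)}_{\text{patches}}+\underbrace{\sigma(v-4V)}_{\text{bend}},$$
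$$f^0(u,v,z)=g(u,v)+\underbrace{\sigma(z+Z)}_{\text{lift}}-Z.$$
The constant $Z>0$ is chosen in Lemma 2. This network has $k+T+2=m$ neurons. Every neuron, taken with its sign, is non-decreasing in $v$ and $z$.

The low-probability point has label $+1$ and box $B_0=[0,1]^d$. Set
$$Q=(D-1)N+\tfrac34\le dN,\qquad x^I=\big((K^{-3I_l-2})_l,\,0,\,0\big)\in B_0.$$

**Lemma 1.** On $B_0$, the network $f^0$ has robust margin at least $1/4$ and IBP margin $-Q$. At $x^I$, patch $I$ is at most $kd$, all other patches vanish, and the remaining terms of $f^0$ sum to at most $-1/2$.

*Proof.* For the robust margin, it suffices to take $v=z=0$. Let $j_l$ be the largest $j\in\{0,\dots,N\}$ with $K^{3j}u_l\le1$. The steps sum to at most $\sum_l(j_l+1)$. If $\sum_lj_l\le N-1$, this gives $f^0\ge1/4$. Otherwise some $I\in\mathcal I$ has $I_l\le j_l$ for all $l$. That patch is at least $2k$, whereas the steps sum to at most $k$.

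On $B_0$, each step has maximum 1, the patches and the bend have minimum 0, and the lift has minimum $Z$. The IBP margin is thus $N+D-\frac34-k=-Q$.

At $x^I$, the steps sum to at least $\sum_l(I_l+1-2/K)\ge N+D-\frac14$, and patch $I$ is at most $kd$. Any $I'\ne I$ has $I'_l>I_l$ for some $l$, so its argument is at most $d-K<0$. ∎

**Probes.** Let
$$R^\pm=\Big\{(u,v):u\ge0,\ \sum_lu_l\ge3d,\ \pm v\ge V\Big\}.$$
By the choice of $V$, all steps have negative arguments within $\ell_\infty$ distance 2 of $R^+$. The patches and the bend have negative arguments within distance 2 of $R^-$.

A *probe* is a polygonal path, lying over $R^+$ or $R^-$, on which $f^0$ vanishes. It *crosses* a neuron at a vertex if the neuron's argument is zero there and has strictly opposite signs at the two adjacent vertices.

To *raise* a segment in $(u,v)$-space, map it to the graph $z=-g(u,v)$, with vertices at its ends and at the kinks of $g$. A raised segment of $R^\pm$ is a probe whenever $Z>g$ on the segment.

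**Lemma 2.** We can choose $Z$ and probes so that each neuron is crossed at vertices that affinely span its hyperplane. The set $P$ of all vertices and edge midpoints satisfies $2|P|+1\le32d^2N$. At every point of $P$, the lift or the bend has positive argument.

*Proof.* **(a) Patches.** For each $l\le D$ and $v\in\{2V,3V,5V\}$, raise the segment
$$\{(te_l,v):3d\le t\le d+6V\}.$$
It crosses patch $I$ at $t=(d+v)K^{-3I_l}$. It therefore has at most $N+1$ interior vertices.

Fix $I$ and $l$. The three crossing points project to a half-line from $(0,-d)$. Along this half-line the sum of the patches is proportional to $d+v$. At the three points the steps vanish and the bend takes the values $0,0,V$. The raised points are therefore not collinear, and their affine hull contains the $z$-direction. As $l$ varies, the $D$ half-lines span the hyperplane of patch $I$ in $(u,v)$-space. So the crossing points span its hyperplane in $\mathbb R^d$.

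**(b) Steps and bend.** Intersect the hyperplane of a step with the interior of $R^-$. The function $g$ is not affine on this set, because $D\ge2$ and the steps of another coordinate have kinks there. Likewise, the patches make $g$ non-affine on the hyperplane of the bend inside $R^+$.

In either case the graph of $-g$ over this set spans the neuron's hyperplane in $\mathbb R^d$. Choose $d$ affinely independent points of the graph, perturbed so that their projections lie on no other hyperplane of $g$. Through each projection, raise a short transversal segment that meets no other hyperplane.

**(c) Lift.** Choose $Z>0$ larger than $g$ on all the previous segments, and larger than its supremum on $R^+\cap\{v\le5V\}$. The set $\{g=Z\}\cap R^+$ is a graph $v=v(u)>5V$. The function $v(u)$ is constant for large $u$, where the patches vanish. It is smaller when $\sum_lu_l=3d$, where they do not. Hence it is not affine.

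We can therefore choose $d$ affinely independent points $(u,v(u),-Z)$. Attach two edges to each. One goes vertically downward. The other is a short raised segment in the direction of decreasing $v$, along which $g<Z$. The network vanishes on both edges, and together they cross the lift. The bend has positive argument on these probes, and the lift has positive argument on all the others.

Finally, $|P|\le3D(2N+5)+5d(k+2)\le21dN+10d^2N$. This gives the stated count, since $d\ge4$. ∎

**The distribution.** Let $\delta>0$ be small. Below, $o(1)$ refers to $\delta\to0$ with $d,N,\kappa$ and the probes fixed.

Choose one point $\xi_*\in P$ from part (a), and set $\xi_*^\pm=\xi_*\pm\delta e_z$. For every other $\xi\in P$, set $\xi^\pm=\xi\pm\sqrt\delta(e_v+e_z)$. Let $\nu=(-1,\dots,-1,1,1)$ if $\xi$ lies over $R^+$, and $\nu=(1,\dots,1)$ if it lies over $R^-$. For each $\xi\in P$, add two *heavy* examples:

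- a positive example whose box has opposite corners $\xi^+$ and $\xi^++\nu$;
- a negative example whose box has opposite corners $\xi^-$ and $\xi^--\nu$.

On these boxes, every signed neuron of $f^0$ either vanishes or is coordinatewise monotone in the directions given by $\nu$. IBP is therefore exact, and both margins equal $\pm f^0(\xi^\pm)$. For small $\delta$, these margins equal $\delta$ at $\xi_*$ and are at least $\sqrt\delta$ elsewhere, by the last claim of Lemma 2.

The neuron $Q\sigma(d-\sum_lu_l)$ vanishes on all heavy boxes and is at least $2Q$ on $B_0$. Adding it to $f^0$ verifies Assumption 1.

Put $\gamma=-\psi'(4)=1/(1+e^4)$. Give each heavy example weight 1, and give $B_0$ weight
$$\omega=\frac{2\gamma\delta}{\kappa Q}.$$
We compute $J$ with these unnormalized weights. Let $\theta_0$ be $f^0$ with its output layer multiplied by $4/\delta$. By Lemma 1,
$$J(\theta_0)=J_*+o(1),\qquad J_*=2\psi(4)+8\gamma\in(0.180,\,0.181).\tag{4}$$
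The total weight is $n-1+\omega$, where $n=2|P|+1$. Part 1 of the theorem follows for small $\delta$.

**The valley.** Write $f^0=c^0+\sum_j\tau_j\sigma(h_j^0)$ with $\tau_j=\pm1$. Any network whose neurons have nonzero parameters and the same output signs can be written uniquely as
$$f=c+\sum_j\alpha_j\tau_j\sigma(h_j),\qquad \alpha_j>0,\qquad\|h_j\|=\|h_j^0\|.$$
Here $\|\cdot\|$ is the Euclidean norm of the coefficients. The multiplier $\alpha_j=|a_j|\,\|(w_j,b_j)\|/\|h_j^0\|$ is continuous on the whole parameter space. Let $\lambda$ denote the multiplier of the lift.

Fix $\rho>0$ so small that $\|h-h_j^0\|\le\rho$ preserves every nonzero sign of $h_j^0$ at the probe vertices. Let $\mu=1/(4kd)$. Let $\mathcal U$ be the set of networks of the above form with
$$\|h_j-h_j^0\|\le\rho\quad\text{and}\quad\alpha_j\ge\mu\lambda\qquad\text{for all }j.\tag{5}$$

**Lemma 3.** Uniformly over networks in $\mathcal U$ that are robust at all heavy examples:

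- $h_j=h_j^0+o(1)$ for every neuron, and $c/\lambda=c^0+o(1)$;
- $\alpha_j/\lambda=1+o(1)$ for every neuron that is not a patch;
- $\sum_{I\in\mathcal I}\alpha_I/\lambda=T+o(1)$.

*Proof.* Take any sequence of such networks with $\delta\to0$. Normalize each so that $|c|+\sum_j\alpha_j=1$, and pass to a convergent subsequence. It suffices to show that the limit $f$ has $\lambda>0$ and satisfies the claims exactly. Some multipliers of $f$ could at first be zero.

Each network in the sequence has a zero between $\xi^-$ and $\xi^+$. Hence $f$ vanishes on $P$.

On a probe edge over $R^+$, the steps vanish, so every summand of $f$ is convex. On an edge over $R^-$, the patches and the bend vanish and the lift is affine, so every summand is concave. Since $f$ vanishes at both ends and at the midpoint, it vanishes on the whole edge. Every summand is then affine on that edge.

Suppose $\alpha_j>0$ and a probe crosses neuron $j$ at $X$. The function $h_j$ has opposite signs at the two adjacent vertices. If $h_j(X)\neq0$, then $\sigma(h_j)$ has a kink inside one of the two edges, which is impossible. So $h_j$ vanishes at all its crossing points. Lemma 2, the normalization of $h_j$ and the preserved signs give $h_j=h_j^0$.

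It follows that
$$f-\lambda f^0=c-\lambda c^0+\sum_{j\ne\text{lift}}(\alpha_j-\lambda)\tau_j\sigma(h_j^0).$$
This function does not depend on $z$. It therefore vanishes on the straight segments from parts (a) and (b) of Lemma 2, and has no kinks on them.

The segments of (b) give $\alpha_j=\lambda$ for the steps and the bend. Evaluating on a segment in $R^-$ then gives $c=\lambda c^0$. A segment of (a) with $l=1$ gives $\sum_{I:I_1=i}(\alpha_I-\lambda)=0$ for each $i$, so $\sum_I\alpha_I=T\lambda$.

The normalization now forces $\lambda>0$. By (5), every multiplier is positive. Hence $h_j=h_j^0$ for all $j$. ∎

**Completing the proof.** Consider a path from $\theta_0$ with $J\le(1+\beta)J(\theta_0)$. For small $\delta$, this bound is below $0.4<\psi(0)$. Each heavy example contributes at least $\psi(r_i)$ to $J$, so all of them stay robust. Lemma 3 therefore applies at every point of the path that lies in $\mathcal U$.

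At such a point, let $t=\frac12\big(f(\xi_*^+)-f(\xi_*^-)\big)$. By convexity, the two examples at $\xi_*$ contribute at least $2\psi(t)$. Since $2\psi(1)>0.4$, we have $t\ge1$. Only the lift depends on $z$ in $f^0$, so Lemma 3 gives $t\le(1+o(1))\delta\lambda$.

Lemmas 1 and 3 show that the IBP margin on $B_0$ is $-(1+o(1))\lambda Q$. Using $\psi(-s)\ge s$, its contribution to $J$ is at least $(1-o(1))2\gamma t$. The function $2\psi(t)+2\gamma t$ is minimized at $t=4$. Hence
$$J\ge(1-o(1))\big(2\psi(t)+2\gamma t\big)\ge(1-o(1))J_*.\tag{6}$$

It remains to show that the path stays in $\mathcal U$. At $\theta_0$ we have $\lambda>0$, and all inequalities in (5) are strict. Suppose there is a first time at which this fails.

If $\lambda=0$ at that time, Lemma 3 and continuity give $f\equiv0$, contradicting robustness. So $\lambda>0$, and the network still lies in $\mathcal U$. By Lemma 3, the only possible equality in (5) is $\alpha_I=\mu\lambda$ for a patch $I$. Lemmas 1 and 3 then give
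$$f(x^I)\le\lambda\big(-\tfrac12+\mu kd+o(1)\big)=-(1-o(1))\lambda/4.$$
The robust loss on $B_0$ was not counted in (6). Adding it, and using $t\ge1$, $Q\le dN$ and $\gamma/2>J_*/21$, we obtain
$$J\ge(1-o(1))\Big(J_*+\frac{(1-\kappa)\gamma t}{2\kappa Q}\Big)\ge(1-o(1))\Big(1+\frac{1-\kappa}{21\kappa dN}\Big)J_*.$$
For small $\delta$ this exceeds $(1+\beta)J(\theta_0)$, a contradiction. The path therefore stays in $\mathcal U$, and (4) and (6) prove part 2. ∎

### B. Proof of Proposition 1 and Theorem 2

We use two classical facts.

- **Conic Carathéodory theorem.** A nonnegative combination of vectors in $\mathbb R^s$ equals a nonnegative combination of at most $s$ of them.
- **Tverberg's theorem (1966).** Any $(d+1)(R-1)+1$ points in $\mathbb R^d$, with repetitions allowed, can be split into $R$ parts whose convex hulls share a point.

Multiplying $a_j$ by a nonnegative number scales its contribution to $(q_1,\dots,q_n)$ by that number. In any set of neurons, we can thus make all but $n$ output weights zero while keeping every $q_i$ fixed. Interpolating the multipliers linearly does this along a path. In particular, Assumption 1 provides a certified network $f^*$ of width $n$.

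Call a neuron *free* if its output weight is zero. Once $n$ neurons are free, we can *finish* as follows. Move their inner parameters to those of $f^*$, and then follow $f+tf^*$ as $t\to\infty$. All regular, robust and IBP margins are non-decreasing and tend to infinity.

**Proof of Proposition 1.** Apply the reduction above to the $2n$ numbers $q_i$ and $f(x_i)$. It leaves at most $2n$ nonzero output weights and changes neither loss. At least $n$ neurons are then free, so we finish. ∎

For Theorem 2, define the slack of neuron $j$ on box $i$ by
$$s_{ij}(x)=y_i\phi_j(x)-\min_{B_i}y_i\phi_j\ge0.$$
Then $G_i:=r_i-q_i=\min_{B_i}\sum_js_{ij}$. The *damage* of a set $A$ of neurons is
$$\Delta_i(A)=1-\frac1{G_i}\min_{B_i}\sum_{j\notin A}s_{ij}\ \in[0,1],$$
with $\Delta_i(A)=0$ if $G_i=0$.

Suppose we change only neurons in $A$ and keep $q_i$ fixed. Their new slacks are nonnegative, so the new robust margin $r_i'$ is at least $q_i+(1-\Delta_i(A))G_i$. As $\psi$ is convex and decreasing,
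$$\psi(r_i')\le\psi(r_i)+\Delta_i(A)\big(\psi(q_i)-\psi(r_i)\big).\tag{7}$$
Call neuron $j$ *concave* on box $i$ if $y_ia_j\le0$, and *convex* otherwise.

**Lemma 4.** Fix a box $i$ and disjoint groups of neurons $A_1,\dots,A_M$.

(a) If every group consists of concave neurons, then $\sum_t\Delta_i(A_t)\le6d$.

(b) In general, $\frac1M\sum_t\Delta_i(A_t)\le34d\,M^{-1/(d+1)}$.

*Proof.* Drop the index $i$ and assume $G>0$. Write $\Delta_t=\Delta(A_t)$, and let $x^t$ attain the minimum that defines it. Then
$$\sum_{j\notin A_t}s_j(x^t)=(1-\Delta_t)G,\qquad\sum_{j\in A_t}s_j(x^t)\ge\Delta_tG.\tag{8}$$

For a concave neuron, let $o^j$ be a corner of the box maximizing $h_j$, and put $C_j=|a_j|\sigma(h_j(o^j))$. Its slack is
$$s_j(x)=\min\Big\{C_j,\ \sum_{l=1}^ds_j^l(x_l)\Big\},\qquad s_j^l(x_l)=\min\big\{C_j,\ |a_jw_{jl}|\,|x_l-o^j_l|\big\}.\tag{9}$$
Each $s_j^l$ is continuous, monotone, nonnegative and at most $s_j$.

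For each coordinate, discard one group whose point $x^t$ is largest in that coordinate and one whose point is smallest. This discards at most $2d$ groups. If any remain, let $B'$ be the bounding box of their points. We claim that
$$\sum_{j\text{ concave}}\max_{B'}s_j^l\le4G\qquad\text{for every }l.\tag{10}$$

Consider first the non-decreasing functions $s_j^l$. Let $t$ be the discarded maximizer of coordinate $l$, and let $t'$ be the maximizer among the remaining groups. For $j\notin A_t$, bound $\max_{B'}s_j^l$ by $s_j(x^t)$. For $j\in A_t$, bound it by $s_j(x^{t'})$. By (8) and disjointness, each of the two sums is at most $G$. The non-increasing functions are symmetric, which proves (10).

Let $W$ be the total slack of all concave neurons, and let $W_t$ be that of the concave neurons in $A_t$. By (9) and (10),
$$\sum_{t\text{ remaining}}W_t(x^t)\le4dG.\tag{11}$$
Under the hypothesis of (a), relations (8) and (11) bound the total damage of the remaining groups by $4d$. The discarded groups add at most $2d$. This proves (a).

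For (b), fix $\zeta\in(0,1]$. We count the groups with $\Delta_t>\zeta$. Discard also those with $W_t(x^t)>\zeta G/4$. By (11), there are at most $16d/\zeta$ of them.

By (10), side $l$ of $B'$ can be cut into $\lceil16d/\zeta\rceil$ intervals on each of which the variations of the $s_j^l$ sum to at most $\zeta G/(4d)$. By (9), $W$ varies by at most $\zeta G/4$ on each cell of the resulting grid.

Let $R=1+\lceil2/\zeta\rceil$. Suppose a cell contains the points of more than $(d+1)(R-1)$ remaining groups with $\Delta_t>\zeta$. Tverberg's theorem gives $R$ disjoint parts whose convex hulls share a point $x^*$ of the cell. For each of these groups,
$$\sum_{\substack{j\text{ convex}\\ j\notin A_t}}s_j(x^t)=(1-\Delta_t)G-W(x^t)+W_t(x^t)<U,\qquad U:=(1-\zeta/2)G-W(x^*).$$
A neuron belongs to at most one group, so it lies outside all the groups of at least $R-1$ parts. Applying Jensen's inequality in those parts and summing over convex neurons gives
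$$(R-1)\sum_{j\text{ convex}}s_j(x^*)<RU.$$
Since $U\le G$, it follows that
$$\sum_js_j(x^*)<W(x^*)+U+\frac G{R-1}\le G.$$
This contradicts the definition of $G$.

The number of groups with damage above $\zeta$ is therefore at most
$$2d+\frac{16d}\zeta+\Big\lceil\frac{16d}\zeta\Big\rceil^d(d+1)\Big\lceil\frac2\zeta\Big\rceil\le\Big(\frac{17d}\zeta\Big)^{d+1}.$$
So the $t$-th largest damage is at most $17d\,t^{-1/(d+1)}$. Summing over $t$ proves (b). ∎

**Proof of Theorem 2.** It suffices to free $n$ neurons while preserving every $q_i$ and maintaining (3), since we can then finish.

*Case 1: $m\ge2nM$ with $M=\lceil(34d/\eta)^{d+1}\rceil$.* Form $M$ disjoint groups of size $2n$. By Lemma 4(b), their mean damage on each box is at most $\eta$. Some group $A$ therefore satisfies
$$\sum_ip_i\Delta_i(A)\big(\psi(q_i)-\psi(r_i)\big)\le\eta\big(\overline{\mathcal L}(\theta)-\mathcal L(\theta)\big).\tag{12}$$
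The Carathéodory reduction inside $A$ frees $n$ neurons. Inequalities (7) and (12) give (3) along the way.

*Case 2: $m\ge2M(9n+9d)^d$ with $M=\lceil6d/\eta\rceil$.* After negating the network and the labels if necessary, at least half the neurons have $a_j\ge0$. From these, form $M$ disjoint groups of size $(9n+9d)^d$. They are concave on every negative box. By Lemma 4(a), some group $A$ satisfies (12) with the sum restricted to negative examples.

We will change $A$ so that every $q_i$ stays fixed and $f$ never falls below its initial value at any input. Positive examples then lose no robust margin, and (7) gives (3).

First rescale the non-free neurons of $A$ continuously, without changing their functions, so that $a_j=1$. Define the *type* of $h(x)=w\cdot x+b$ as the list of signs, in $\{-,0,+\}$, of
$$w_1,\dots,w_d,\qquad\min_{B_i}h,\quad\max_{B_i}h\qquad(i=1,\dots,n).$$
These quantities are linear in $h$ when $w$ ranges over a closed orthant. Each type is therefore a convex cone. On its closure, the contribution of $\sigma(h)$ to every $q_i$ is linear in $h$.

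If two nonzero functions $h,h'$ in $A$ have the same type, replace them by
$$h-th'\quad\text{and}\quad(1+t)h'.$$
Increase $t$ from zero until one more sign of $h-th'$ becomes zero. This happens at a finite time, because their common type has a nonzero sign. Signs that were zero stay zero.

Both functions remain in the closure of the type, and their sum is constant. Every $q_i$ is thus preserved. Moreover,
$$\sigma(h-th')+\sigma\big((1+t)h'\big)\ge\sigma(h)+\sigma(h'),$$
so $f$ does not fall. Each move increases the total number of zero signs. The process therefore ends, and the nonzero functions in $A$ then have distinct types. Neurons with $h=0$ can be freed at no cost.

It remains to count types. Any $s$ affine functions on $\mathbb R^d$ have at most
$$\sum_{i\le d}2^i\binom si\le(2s+1)^d$$
sign patterns, by the recursion $S(s,d)\le S(s-1,d)+2S(s-1,d-1)$. Apply this with $s=2n+d$ in each orthant, after normalizing $\|w\|_1=1$. Including the two types with $w=0$, there are at most
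$$(8n+4d+2)^d+2\le(9n+9d)^d-n$$
nonzero types. At least $n$ neurons of $A$ are therefore freed. ∎

### C. Proof of Corollary 1

On the path of Theorem 2,
$$J\le J(\theta)+(1-\kappa)\eta\,\overline{\mathcal L}(\theta)=J(\theta)+\beta\kappa\,\overline{\mathcal L}(\theta)\le(1+\beta)J(\theta).$$
Also $J\le\overline{\mathcal L}\to0$. This gives the upper bound.

For the lower bound, let $N=\lfloor\min\{n,1/\eta\}/(32d^2)\rfloor$. If $N=0$, the claim follows from $m^*\ge1$. Otherwise Theorem 1 uses at most $n$ points, and its barrier parameter is at least $\beta$ because $25dN\le1/\eta$. Its width is therefore not sufficient, so
$$m^*>\binom{N+d-3}{d-3}\ge\Big(\frac{N+1}d\Big)^{d-3}\ge\Big(\frac{\min\{n,1/\eta\}}{32d^3}\Big)^{d-3}.\qquad∎$$
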